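# The Range and Complexity of Implicit Bias in Width-One ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a single ReLU neuron with the square loss minimizes no nontrivial function of the weights, yet any interpolator it finds has at most twice the minimum norm (Vardi and Shamir, 2021). This left open how well approximate or data-dependent regularizers can describe its implicit bias. We answer the question for width-one ReLU networks of every depth $D$. First, we determine the possible limits of training. They form an explicit subset of the interpolators, which we call the envelope. The limit has at most $D+1$ times the minimum norm, and its cosine with the minimum-norm interpolator is at least $1/\sqrt{D+1}$. Both constants are sharp. Second, we show that distinguishing any two points of the envelope is PSPACE-hard, even when the whole training set is given. Consequently, unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, no efficiently computable data-dependent regularizer improves either constant.

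## 1 Introduction

An overparameterized network can fit its training data in many ways, and these fits can behave very differently on new inputs (Zhang et al., 2017). To explain generalization, one needs to know which fit the optimizer selects. The usual approach is to look for an implicit regularizer, a function that the limit of gradient flow minimizes among all interpolators. For linear regression this is the Euclidean norm, and explicit regularizers are known for several linear networks (Woodworth et al., 2020; Azulay et al., 2021). The approach fails on some specially constructed convex problems (Dauber et al., 2020).

Vardi and Shamir (2021) proved that it also fails for one ReLU neuron, and they proposed two ways forward. The first is to describe the bias *approximately*. For a neuron without an output weight, they bounded the norm of the limit by twice the minimum norm. In the examples they analyze, the ratio is below $1.001$. The second is to let the regularizer *depend on the data* in a simple way. Some restriction is needed here, since the indicator of the limit is a trivial answer. Later work has obtained descriptions for orthogonal inputs (Boursier et al., 2022; Town et al., 2026) and for high-dimensional random inputs (Lai et al., 2026). To our knowledge, the best possible description for general data has remained unknown in both directions.

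We resolve both questions for width-one networks of any depth $D$. The cases $D=1,2$ are the two architectures of Vardi and Shamir. The only requirement we place on a simple regularizer is that it can be evaluated in polynomial time. Our contributions are the following.

- We assign to each set of interpolators an explicit *envelope*, which contains every zero-loss limit of gradient flow. Conversely, training can be steered arbitrarily close to any point of the envelope, using one additional coordinate of negligible size.
- We obtain the sharp norm ratio $D+1$ and the sharp cosine $1/\sqrt{D+1}$. In particular, the factor $2$ for a neuron is tight in dimension three, and the correct factor for one hidden neuron is $3$.
- We prove that it is PSPACE-hard to tell which of any two prescribed points of the envelope is selected. Unless complexity classes collapse, the Euclidean norm is therefore worst-case optimal among all efficient regularizers, including data-dependent ones.

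The closest earlier hardness result that we know is due to Chatziafratis et al. (2019). They show that online gradient descent, fed examples in an adversarial cyclic order, can simulate polynomial-space computations. Our result concerns the limit of full-batch training on realizable data, and it holds up to the exact accuracy that an efficient algorithm achieves. All proofs are in the Appendix.

## 2 Preliminaries

**Notation.** We write $\sigma(t)=\max\{t,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\cos(a,b)=a^Tb/(\|a\|\|b\|)$. A *hinge loss* is a finite sum $f(u)=\frac12\sum\sigma(c^Tu-\beta)^2$ with rational $c$ and $\beta$. It is convex and has a Lipschitz gradient. The square of an affine function is a sum of two squared hinges. QBF stands for a closed quantified Boolean formula. Deciding whether a QBF is true is PSPACE-complete (Stockmeyer and Meyer, 1973).

**Gradient flows of width-one ReLU networks.** The network of depth $1$ is $\mathcal N(x)=\sigma(w^Tx)$. For $D\ge2$ it is
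$$\mathcal N(x)=v_{D-1}\,\sigma(\cdots v_1\sigma(w^Tx)),$$
with scalar weights $v_l$. All parameters are trained on $L=\frac12\sum_{i=1}^n(\mathcal N(x_i)-y_i)^2$, starting from $w=0$ and $v_l=1$. Starting from $v_l=\alpha>0$ is equivalent, after rescaling, to multiplying the labels by $\alpha^{-D}$.

Along the flow $v_l\dot v_l=w^T\dot w$, so $v_l=(1+\|w\|^2)^{1/2}$ (Du et al., 2018). Hence $\mathcal N(x)=\sigma(u^Tx)$ for the *predictor*
$$u=U(w):=\gamma(w)\,w,\qquad \gamma(w):=(1+\|w\|^2)^{(D-1)/2}.$$
We have $U=\nabla\Psi$, where
$$\Psi(w):=\frac{(1+\|w\|^2)^{(D+1)/2}}{D+1},\qquad I\preceq\nabla^2\Psi(w)\preceq D\gamma(w)I. \tag{1}$$
In particular, $U$ is a smooth bijection with a smooth inverse. After a change of time that removes a factor $\gamma$, the first layer satisfies
$$\dot w=-\sum_{i=1}^n\xi_i(t)\,(x_i^Tu-y_i)\,x_i,\qquad u=U(w),\qquad w(0)=0. \tag{2}$$
This is a time-warped mirror flow in the sense of Azulay et al. (2021). Here $\xi_i=1$ if $x_i^Tu>0$, in which case example $i$ is *active*, and $\xi_i=0$ if $x_i^Tu<0$. At $x_i^Tu=0$ we allow any $\xi_i\in[0,1]$.

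A *gradient flow* is a locally absolutely continuous curve that satisfies (2) almost everywhere and has $w(t)\ne0$ for $t>0$. This includes the solutions under the convention $\sigma'(0)=1$ of Vardi and Shamir.

**Training data set.** Every data set $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$ in this paper satisfies:

- **A1.** Its entries are rational.
- **A2.** The *interpolation set* $Z=\{z:\sigma(x_i^Tz)=y_i\text{ for all }i\}$ is nonempty.
- **A3.** At least one label is positive.

Thus $Z$ is a rational polyhedron whose affine hull misses the origin. We write $u^*$ for its point of minimum norm. We say that *training succeeds* if a gradient flow exists and the predictor of every gradient flow converges to a point of $Z$. Any such limit is denoted by $u(\infty)$.

## 3 The envelope of an interpolation set

For $a=U(w)\ne0$, define
$$\kappa(a):=\frac{a^Tw}{\Psi(w)-\Psi(0)}=\left(\int_0^1t\,\frac{\gamma(tw)}{\gamma(w)}\,dt\right)^{-1}.$$
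This number depends only on $\|a\|$. Since $t^{D-1}\le\gamma(tw)/\gamma(w)\le1$, we have $2\le\kappa(a)\le D+1$. Moreover, $\kappa(a)\to D+1$ as $\|a\|\to\infty$.

The next lemma is the mirror-flow form of the monotonicity argument of Vardi and Shamir.

**Lemma 3.1 (Dissipation).** Let $z\in Z$ with $\|z\|\le b$, and let $\Gamma\ge(1+(D+1)^2b^2)^{(D-1)/2}$. Every gradient flow has the following properties.

1. $\int_0^\infty\sum_i\xi_i(x_i^Tu-y_i)^2\,dt\le b^2/2$.
2. $\|u\|^2\le\kappa(u)\,u^Tz$ for all $t>0$. Hence $\|w\|\le\|u\|\le(D+1)b$ and $1\le\gamma\le\Gamma$.
3. $\|u(t')-z\|\le(D\Gamma)^{3/2}\|u(t)-z\|$ for $t'\ge t$.
4. If all positively labelled examples are active from some time on, then $u(t)$ converges to a point of $Z$.

The second property holds for all interpolators at once, which leads to the central object of this paper.

**Definition 3.2 (Envelope).**
$$F(Z):=\{a\in Z:\ \|a\|^2\le\kappa(a)\,a^Tz\ \text{ for all }z\in Z\}.$$

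For a single neuron, $F(Z)$ consists of the interpolators that are at least as close as the origin to every interpolator. Membership can then be tested by one linear program. For every depth, the envelope contains $u^*$.

**Theorem 3.3 (The limit lies in the envelope).** If a gradient flow converges to an interpolator, then $u(\infty)\in F(Z)$. In particular,
$$1\le\frac{\|u(\infty)\|}{\|u^*\|}\le D+1,\qquad \cos(u(\infty),u^*)\ge\frac1{\sqrt{D+1}}. \tag{3}$$

Theorem 3.3 uses very little about the dynamics. Nevertheless, the interpolation set imposes essentially no other restriction on the limit.

**Theorem 3.4 (The whole envelope is reached).** Let $Z\subset\mathbb R^d$ be an interpolation set, let $a\in F(Z)$, and let $\varepsilon>0$. For every sufficiently small rational $\rho>0$, there is a data set in $\mathbb R^{d+1}$ with interpolation set $Z\times\{\rho\}$ on which training succeeds and
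$$\|u(\infty)-(a,\rho)\|\le\varepsilon.$$

Consider all limits of training on data sets with interpolation set $Z\times\{\rho\}$. By the two theorems, their accumulation points as $\rho\to0$ form exactly $F(Z)\times\{0\}$.

The proof of Theorem 3.4 adds redundant examples with label zero. They act one after another, like a hyperplane turning about a fixed pivot, and carry the predictor to $a$ while dissipating almost nothing.

**Corollary 3.5 (Sharp constants).** Fix $D$ and $\varepsilon>0$.

1. There is a data set in $\mathbb R^3$ on which training succeeds and $\|u(\infty)\|\ge(D+1-\varepsilon)\|u^*\|$.
2. Let $\hat u(Z)\neq0$ be any function of the interpolation set. There is a data set on which training succeeds and $\cos(\hat u(Z),u(\infty))<1/\sqrt{D+1}+\varepsilon$.

The second statement covers the minimizer of every data-independent regularizer, whether or not it is computable.

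## 4 Data-dependent regularization

### 4.1 Hardness inside the envelope

A data-dependent regularizer sees more than $Z$. It could, for instance, inspect the redundant examples of Theorem 3.4 and work out where they lead. Our main theorem shows that in general this information cannot be used efficiently.

**Theorem 4.1 (Points of the envelope are indistinguishable).** Fix $D$, an interpolation set $Z$, points $a_1,\dots,a_k\in F(Z)$, and $\varepsilon>0$. There is a polynomial-time algorithm with the following behavior. Its input is a list of $k$ QBFs of which exactly one, with index $j^*$, is true. Its output is a data set and a vector $p$ with $\|p\|\le\varepsilon$ such that

1. the interpolation set is exactly $Z\times\{p\}$;
2. training succeeds, and $\|u(\infty)-(a_{j^*},p)\|\le\varepsilon$.

The construction has three parts. A convex system evaluates the formulas in coordinates of very small size. For each $j$, a copy of the construction of Theorem 3.4 is ready to carry the predictor to $a_j$. The two scales are connected by positively labelled examples that are deactivated early and reactivated later. Lee et al. (2022) exhibited such a reactivation for a neuron in dimension three. Here it serves as an amplifier, because an arbitrarily small change in a pre-activation switches on a gradient of fixed size.

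### 4.2 Optimality of the Euclidean norm

The point $u^*$ is computable in polynomial time by convex quadratic programming. The guarantees (3) that it provides are exactly the threshold of tractability.

**Theorem 4.2 (Sharp inapproximability).** Fix $D$ and a small $\varepsilon>0$, and consider only data sets on which training succeeds.

1. It is PSPACE-hard to distinguish $\|u(\infty)\|\le(1+\varepsilon)\|u^*\|$ from $\|u(\infty)\|\ge(D+1-\varepsilon)\|u^*\|$.
2. Suppose a map assigns to each data set a rational vector $\hat u\ne0$ of polynomial bit length, such that
$$\cos(\hat u,u(\infty))\ge\frac1{\sqrt{D+1}}+\varepsilon$$
for at least one gradient flow. Then this map is PSPACE-hard under polynomial-time Turing reductions.

An *efficient regularizer* is a rational-valued function of a predictor and a data set that is computable in polynomial time. We minimize it over the interpolators whose bit length is at most a fixed polynomial, chosen large enough that one exists. The regularizer need not be convex or continuous, and minimizing it may be NP-hard.

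**Corollary 4.3.** Unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, the minimizers $\hat u$ of an efficient regularizer cannot satisfy either of the following on all data sets on which training succeeds:

1. $c_1\le\|u(\infty)\|/\|\hat u\|\le c_2$, for positive constants with $c_2/c_1<D+1$;
2. $\cos(\hat u,u(\infty))\ge c$, for a constant $c>1/\sqrt{D+1}$.

## 5 Examples

Two simple interpolation sets supply the extremal constants.

**Example 5.1 (Extremal norm).** The examples $((1,0),1)$ and $((b,-1),0)$ give $Z=\{(1,t):t\ge b\}$ and $u^*=(1,b)$. Let $a=(1,\tau b)$ with $1\le\tau<D+1$. Then
$$\|a\|^2=1+\tau^2b^2\le\tau(1+\tau b^2)=\tau\min_{z\in Z}a^Tz .$$
For large $b$ we have $\kappa(a)\ge\tau$, so $a\in F(Z)$. As $b\to\infty$, the ratio $\|a\|/\|u^*\|$ tends to $\tau$.

**Example 5.2 (Extremal angle).** Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. The examples $(e_0,b)$ and $(-e_j,0)$, $1\le j\le k$, give
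$$Z=\{z:z_0=b,\ z_1,\dots,z_k\ge0\},\qquad u^*=be_0.$$
Let $a_j=b(e_0+\tau e_j)$ with $0<\tau<\sqrt D$. Then $\|a_j\|^2=(1+\tau^2)\min_{z\in Z}a_j^Tz$, so $a_j\in F(Z)$ for large $b$. Every unit vector $\hat u$ satisfies
$$\cos(\hat u,a_j)\le(1+\tau^2)^{-1/2}+\sigma(\hat u_j). \tag{4}$$
Thus one direction can do noticeably better than $u^*$ for only a bounded number of the $a_j$.

## 6 Conclusion and future work

For width-one ReLU networks, the envelope describes what the interpolation constraints imply about the limit of training. In the worst case, it also describes what can be inferred efficiently from the full data. The Euclidean norm captures the implicit bias up to a factor $D+1$, and no efficient data-dependent regularizer does better unless complexity classes collapse. A natural next step is to find broad conditions on the data under which the limit is confined to a small part of the envelope.

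**Limitations.** Our lower bounds are worst-case statements about gradient flow. The hard data sets have polynomial bit length, but they contain exponentially separated scales and take exponentially long to train. For $D\ge2$, the bounds (3) hold at every initialization scale, whereas the extremal data sets depend on that scale. We make no claim about wider networks.

# Appendix

## A Preliminaries

We use two standard stability estimates. Their constants do not depend on the loss.

**Lemma A.1.** Let $f$ be convex and continuously differentiable.

1. If $\dot m=-\nabla f(m)+e$ and $\dot{\bar m}=-\nabla f(\bar m)$, then
$$\|m(t)-\bar m(t)\|\le\|m(0)-\bar m(0)\|+\int_0^t\|e\|.$$
2. If $\dot w=-\nabla f(U(w))+e$ and $\dot{\bar w}=-\nabla f(U(\bar w))$, then
$$\|w(t)-\bar w(t)\|\le C\Big(\|w(0)-\bar w(0)\|+\int_0^t\|e\|\Big).$$
The constant $C$ depends only on $D$, on a ball containing both curves, and on a bound for the length of $\bar w$.

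*Proof.* The first statement follows from the monotonicity of $\nabla f$. For the second, put $u=U(w)$, $\bar u=U(\bar w)$ and
$$\Delta=\Psi(w)-\Psi(\bar w)-\bar u^T(w-\bar w).$$
By (1), $\Delta$ is comparable to $\|w-\bar w\|^2$ on the ball. Monotonicity and Taylor's theorem give
$$\dot\Delta=(u-\bar u)^T(\dot w-\dot{\bar w})+\big(u-\bar u-\nabla^2\Psi(\bar w)(w-\bar w)\big)^T\dot{\bar w}\le C'\|e\|\sqrt\Delta+C'\|\dot{\bar w}\|\Delta .$$
Apply Grönwall's inequality to $\sqrt\Delta$. ∎

For any $z$, we write $E_z(w):=\Psi(w)-z^Tw$. This function is $1$-strongly convex and is minimized at $U^{-1}(z)$.

## B Proofs for Section 3

### B.1 The upper bound

*Proof of Lemma 3.1.* We have $x_i^Tz=y_i$ if $y_i>0$, and $x_i^Tz\le0$ if $y_i=0$. Also $x_i^Tu\ge0$ whenever $\xi_i>0$. Therefore
$$\frac d{dt}E_z(w)=-\sum_i\xi_i(x_i^Tu-y_i)(x_i^Tu-x_i^Tz)\le-\sum_i\xi_i(x_i^Tu-y_i)^2. \tag{5}$$

Strong convexity gives $E_z(0)-\min E_z\le\|z\|^2/2$, which proves part 1.

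By (5), $u^Tw/\kappa(u)=\Psi(w)-\Psi(0)\le z^Tw$. Multiplying by $\gamma\kappa(u)$ proves part 2.

Let $w_z=U^{-1}(z)$. By (1) and (5),
$$\|u(t')-z\|\le D\Gamma\|w(t')-w_z\|\le(D\Gamma)^{3/2}\|w(t)-w_z\|\le(D\Gamma)^{3/2}\|u(t)-z\|,$$
which is part 3.

Under the hypothesis of part 4, the integrand in part 1 eventually equals $2L$. So the bounded curve $u(t)$ has an accumulation point in $Z$. Part 3, applied to that point, gives convergence. ∎

Inequality (5) also shows that a solution with $\sigma'(0)=1$ has $w(t)\ne0$ for $t>0$. Otherwise the right side of (5) vanishes almost everywhere on $[0,t]$, which forces $w\equiv0$ there. But at $w=0$ it equals $-\sum_i y_i^2<0$.

*Proof of Theorem 3.3.* Passing to the limit in Lemma 3.1(2) gives $a:=u(\infty)\in F(Z)$. In particular $a^Tu^*\ge\|a\|^2/(D+1)$, which bounds the norm. Since $u^*$ is the projection of the origin onto $Z$, we also have $a^Tu^*\ge\|u^*\|^2$. Multiplying these two inequalities bounds the cosine. ∎

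### B.2 Steering with a hinge loss

Successive projections onto slowly turning lines rotate a vector with almost no loss of length. This classical observation is used, for example, by Kopecká and Müller (2014). We need a version in the geometry of $\Psi$, realized by one fixed loss.

**Lemma B.1 (Steering).** Let $a\in F(Z)$ and $\varepsilon>0$. There are a hinge loss $P$ with zero set $Z$ and numbers $S,\eta>0$ such that every absolutely continuous curve with
$$\|w(0)\|+\int_0^S\|\dot w+\nabla P(U(w))\|\,dt\le\eta$$
satisfies $\|U(w(S))-a\|\le\varepsilon$.

*Proof.* **Step 1: the pivot.** Let $z_0\neq0$ be the point of the affine hull of $Z$ nearest to the origin, and let $e'=-z_0/\|z_0\|$. Assume first that $a\ne z_0$, and put $e=(a-z_0)/\|a-z_0\|$. Then $e\perp e'$. The plane spanned by $e$ and $e'$ is invariant under $U$.

Choose $z_1$ on the line $z_0+\mathbb Re$ so that $\kappa(a)\,a^Tz_1=\|a\|^2$. By the definition of $\kappa$, this says
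$$E_{z_1}(U^{-1}(a))=E_{z_1}(0). \tag{6}$$
Since $a\in F(Z)$, every $z\in Z$ satisfies
$$e'^T(z-z_1)=0,\qquad \|a-z_0\|\,e^T(z-z_1)=a^T(z-z_1)\ge0. \tag{7}$$

Use polar coordinates centered at $z_1$ in the plane, with angles measured from $e$ toward $e'$. The point $a$ lies on the ray of angle $0$, and the origin has an angle $\theta_0\in(0,\pi)$. For $0\le i\le N$, define
$$\theta_i=\theta_0(1-i/N),\qquad n_i=-e\sin\theta_i+e'\cos\theta_i,\qquad \pi_i(u)=n_i^T(u-z_1).$$
By (7), $\pi_i\le0$ on $Z$. At a point of the plane with angle $\theta$, we have $\pi_i(u)=\|u-z_1\|\sin(\theta-\theta_i)$.

**Step 2: a polygon.** Set $w_0=0$. Suppose $U(w_{i-1})$ lies on the closed ray of angle $\theta_{i-1}$. Move $w$ from $w_{i-1}$ at unit speed in direction $-n_i$ until $\pi_i(U(w))=0$, and call the endpoint $w_i$. By (1), $\pi_i(U(w))$ decreases at rate at least $1$, so this endpoint exists.

Along the segment, $E_{z_1}$ has derivative $-\pi_i(U(w))\le0$. The polygon therefore stays in a compact set independent of $N$. On this set $\|U(w)-z_1\|\le C$ and $\nabla^2\Psi\preceq CI$. For large $N$,
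$$n_{i-1}^T\nabla^2\Psi\,n_i\ge1-C\pi/N>0,$$
so $\pi_{i-1}(U(w))$ decreases from $0$. Hence $U(w)$ stays in the set $\{\pi_{i-1}\le0\le\pi_i\}$, which is the sector of angles $[\theta_i,\theta_{i-1}]$. It follows that $U(w_i)$ lies on the ray of angle $\theta_i$, and that
$$\pi_l(U(w))\le0\quad\text{on the $i$-th segment, for all }l<i. \tag{8}$$

On each segment, both $\pi_i(U(w))$ and the length are $O(1/N)$. The total decrease of $E_{z_1}$ is therefore $O(1/N)$. The function $s\mapsto E_{z_1}(U^{-1}(z_1+se))$ is strictly increasing for $s\ge0$, since its derivative is $s\,e^T(\nabla^2\Psi)^{-1}e$. With (6), this gives $U(w_N)\to a$. Fix $N$ so large that $\|U(w_N)-a\|<\varepsilon$.

If $a=z_0$, take instead $N=1$, $n_1=e'$ and $\pi_1(u)=e'^T(u-z_0)$. The single segment then ends at $U^{-1}(a)$.

**Step 3: one loss.** Let $P_Z$ be a hinge loss with zero set $Z$, and let
$$P_\omega=\frac12\sum_{i=1}^N\omega^i\sigma(\pi_i)^2+\omega^{N+1}P_Z .$$
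Consider $\dot w=-\nabla P_\omega(U(w))$ with $w(0)=0$. Since $P_\omega$ is convex and minimized at $a$, the function $E_a$ is nonincreasing along this flow. So the flow is bounded uniformly in $\omega$.

Divide time into consecutive stages, the $i$-th of length $\omega^{-i-1/2}$. In stage $i$, compare $w$ with the flow $\bar w$ of the first $i$ terms of $P_\omega$, started at $w_{i-1}$. By (8), $\bar w$ moves monotonically along the $i$-th segment. After time $t$, its distance from $w_i$ is $O(e^{-\omega^it})$. The remaining terms of $P_\omega$ have gradient $O(\omega^{i+1})$, whose integral over the stage is $O(\sqrt\omega)$.

By Lemma A.1(2) and induction on $i$, the position of $w$ at the end of stage $i$ tends to $w_i$ as $\omega\to0$. Fix a small $\omega$ that is the square of a rational, and let $S$ be the end of the last stage. Then $\|U(w(S))-a\|<\varepsilon$.

By Farkas' lemma, the affine functions that are nonpositive on $Z$ form a cone with finitely many rational generators. So each $\pi_i$ can be approximated by a rational member of this cone. The vector field is locally Lipschitz. By Grönwall's inequality, the strict inequality at time $S$ survives this approximation, and also any sufficiently small perturbation of the kind in the statement. ∎

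### B.3 From hinge losses to data sets

An example with label zero contributes a squared hinge without a constant term. To supply constant terms, we hold one small coordinate in place.

**Lemma B.2 (Anchor).** Let a data set have an interpolator of norm at most $b$, and let $\Gamma$ be as in Lemma 3.1. Write one coordinate of the predictor as $\rho q$ and the corresponding weight as $\rho\hat q$, so that $q=\gamma\hat q$. Assume the following.

- One example, the *anchor*, has pre-activation $\rho Qq$ and label $\rho Q$.
- Every positively labelled input has a positive entry in this coordinate.
- Whenever $\|u\|\le(D+1)b$, the other examples contribute at most $Q^2/4$ in absolute value to $d\hat q/dt$.

Then a gradient flow exists, and every gradient flow satisfies
$$0<\hat q\le2\ \ (t>0),\qquad \hat q\ge\frac1{2\Gamma}\ \ (t\ge2/Q^2),\qquad \int_I|q-1|\le\frac{b\sqrt{|I|}}{\rho Q} \tag{9}$$
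for every bounded time interval $I$.

*Proof.* Equation (2) has the form $\dot w=\sum_i\xi_iy_ix_i+O(\|w\|)$. Let $Y(t)=\int_0^t\sum_i\xi_iy_i$. Grönwall's inequality gives $\|w(t)\|\le CY(t)$ for $t\le1$, so $Y(t)>0$ for $t>0$. By the second assumption, $\hat q(t)\ge(c-C't)Y(t)$ for some $c>0$. Hence $\hat q>0$ for small $t>0$.

While $\hat q>0$, its derivative is within $Q^2/4$ of $Q^2(1-\gamma\hat q)$. The derivative is thus at least $Q^2/4$ when $\hat q\le1/(2\Gamma)$, and negative when $\hat q\ge3/2$. This proves the first two bounds. The third follows from Lemma 3.1(1) and the Cauchy–Schwarz inequality.

For existence, set the anchor's coefficient $\xi$ identically to $1$. The resulting differential inclusion is upper semicontinuous with nonempty compact convex values, so it has a local solution (Filippov, 1988). Inequality (5) still holds, so the solution obeys the bounds of Lemma 3.1(2) and is global. It has $d\hat q/dt\ge Q^2/4$ whenever $\hat q\le1/(2\Gamma)$. Hence $\hat q>0$ for $t>0$, and the solution is a gradient flow. ∎

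*Proof of Theorem 3.4.* Let $b=\|a\|+1$, choose $\Gamma$ accordingly, and put $\varepsilon_1=\varepsilon/(2(D\Gamma)^{3/2})$. Take $P,S,\eta$ from Lemma B.1 with accuracy $\varepsilon_1$.

Write the predictor as $(u,\rho q)$ and the weights as $(w,\rho\hat q)$. The data set consists of an anchor and, for each term of $P$, an example with pre-activation $c^Tu-\beta q$ and label $0$. Its interpolation set is $Z\times\{\rho\}$. For large $Q$, Lemma B.2 applies.

Since $|\hat q|\le2$, we have $\|u-U(w)\|=O(\rho^2)$. Therefore
$$\int_0^S\|\dot w+\nabla P(U(w))\|=O\Big(\rho^2+\frac1{\rho Q}\Big).$$
This is at most $\eta$ if $\rho$ is small and then $Q$ is large. At time $S$, the predictor is within $\varepsilon_1+O(\rho)\le2\varepsilon_1$ of $(a,\rho)$. Parts 3 and 4 of Lemma 3.1 complete the proof. ∎

*Proof of Corollary 3.5.* Part 1 follows from Theorem 3.4 and Example 5.1.

For part 2, use Example 5.2 with $k>4/\varepsilon^2$ and $(1+\tau^2)^{-1/2}\le(D+1)^{-1/2}+\varepsilon/4$. By (4), every unit vector $\hat u$ and every $u$ sufficiently close to $(a_j,0)$ satisfy
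$$\cos(\hat u,u)\ge(D+1)^{-1/2}+\varepsilon\quad\Longrightarrow\quad\hat u_j\ge\varepsilon/2. \tag{10}$$
The last inequality holds for at most $4/\varepsilon^2$ indices. Apply Theorem 3.4 to $a_1,\dots,a_k$ with a common small $\rho$. The $k$ resulting data sets have the same interpolation set, so the rule fails on at least one of them. ∎

## C Proofs for Section 4

### C.1 Computing with a hinge loss

A *signal network* is a sequence of functions $s_0\equiv1,s_1,\dots,s_N$ of time. Each $i\ge1$ comes with a rational linear form $\ell_i$ in $s_0,\dots,s_{i-1}$. The signal $s_i$ is either a *gate*, $s_i=\sigma(\ell_i)$, or an *integrator*, $s_i(t)=\int_0^t\ell_i$.

To simulate such a network, we suppress feedback with rapidly decreasing weights. This device also appears in Šíma and Orponen (2003) and Fearnley et al. (2024).

**Lemma C.1 (Simulation).** Given a signal network and rationals $T\ge1$ and $0<\eta<1$ in binary, one can compute in polynomial time a hinge loss $f$ on $\mathbb R^{N+1}$ and a rational $\delta>0$ with the following properties. Put $\tilde s_i(m)=s_i(0)+\delta^{-i}m_i$ for $0\le i\le N$.

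1. The only zero of $f$ is the point where all $\tilde s_i$ vanish.
2. The solution of $\dot m=-\nabla f(m)$, $m(0)=0$, satisfies $|\tilde s_i(m(t))-s_i(t)|\le\eta$ for all $i$ and all $t\le T$.

*Proof.* Let $\Lambda\ge2$ bound the sum of the absolute coefficients of each $\ell_i$. By induction, $B=(\Lambda T)^N$ bounds the size and the Lipschitz constant of every signal on $[0,T]$.

For an integer $A\ge1$, define $\varphi_0=0$, $\varphi_{N+1}=\frac12\|\tilde s\|^2$, and
$$\varphi_i=\begin{cases}\frac{A^2}2\big(\sigma(2\ell_i(\tilde s)-\tilde s_i)^2+\tilde s_i^2\big)&\text{for a gate},\\[2pt]\frac12\big(A\ell_i(\tilde s)-\tilde s_i/A\big)^2&\text{for an integrator}.\end{cases}$$
The hinge loss $f=\sum_i\delta^{2i}\varphi_i$ has property 1. Along its flow,
$$\frac{d\tilde s_i}{dt}=-\partial_i\varphi_i+e_i,\qquad e_i=-\sum_{l>i}\delta^{2(l-i)}\partial_i\varphi_l,$$
where $\partial_i$ is the derivative in $\tilde s_i$. Given $A$, choose $\delta$ so that $|e_i|\le A^{-2}$ whenever all $|\tilde s_l|\le B+1$.

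Consider the flow until time $T$ or until some error $|\tilde s_l-s_l|$ reaches $1$. Let $\Delta_i$ be the largest error in this period among the indices $l\le i$. Then $\Delta_0\le T/A^2$.

For an integrator, $-\partial_i\varphi_i=\ell_i(\tilde s)-\tilde s_i/A^2$. Its error is therefore at most $T(\Lambda\Delta_{i-1}+(B+2)/A^2)$.

For a gate, $-\partial_i\varphi_i=A^2(\sigma(2\ell_i-\tilde s_i)-\tilde s_i)$. The expression in parentheses vanishes at $\tilde s_i=\sigma(\ell_i)$, has slope at most $-1$ in $\tilde s_i$, and is $2$-Lipschitz in $\ell_i$. So, almost everywhere,
$$\frac d{dt}|\tilde s_i-s_i|\le-A^2|\tilde s_i-s_i|+2A^2\Lambda\Delta_{i-1}+B+1 .$$

In both cases $\Delta_i\le2\Lambda T\Delta_{i-1}+T(B+2)/A^2$. Hence
$$\Delta_N\le(N+1)(2\Lambda T)^N\,T(B+2)/A^2 .$$
Choose $A$ to make this at most $\eta$. Then no error reaches $1$, and property 2 follows. The numbers $A$, $\delta$ and $s_i(0)$ all have polynomial bit length. ∎

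The next proof combines bit extraction (Bartlett et al., 1998) with the erasure of stored values by recomputation (Bennett, 1973).

**Lemma C.2 (Race).** Let $G\ge1$ be an integer, and let $k$ QBFs be given of which only the one with index $j^*$ is true. One can compute in polynomial time a hinge loss $f$, its unique zero $m^*$, linear forms $o_1,\dots,o_k$, and an integer $T\ge1$ such that the flow $\bar m$ of $f$ from $0$ satisfies
$$o_{j^*}(\bar m(T))\ge G,\qquad o_j(\bar m(t))\le1/G\ \ (j\ne j^*,\ t\le T),\qquad o_j(m^*)\ge G\ \ (\text{all }j).$$

*Proof.* Write all formulas in prenex form with the same number $n$ of variables. Put $T=4^n$, $\eta=1/(8G^2)$ and $\zeta=\eta/T$. Call a time $t<T$ *regular* if its fractional part is at most $1-\zeta$. The other times in $[0,T]$ have total measure $\eta$.

**The clock.** Let $\chi(x)=\sigma(x)-\sigma(x-1)$. An integrator produces the signal $r_{2n}=t$. For $l=2n-1,\dots,0$, define
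$$b_l=\chi\big(1+(r_{l+1}-2^l)/\zeta\big),\qquad r_l=r_{l+1}-2^lb_l .$$
The $b_l$ always lie in $[0,1]$. At regular times they are the binary digits of $\lfloor t\rfloor$. We implement Boolean operations by $1-x$ and $\sigma(x+x'-1)$. These preserve $[0,1]$, and a conjunction vanishes whenever one of its inputs does.

Let $\alpha_1,\dots,\alpha_n$ be the base-four digits of $\lfloor t\rfloor$, most significant first. Let $X_i=\alpha_i\bmod2$, and let $I_i$ indicate that $\alpha_{i+1}=\dots=\alpha_n=1$. These quantities, and the indicators $[\alpha_i=0]$ and $[\alpha_i=2]$, are computed from the $b_l$ by Boolean operations.

**One formula.** Let $\Phi(X_1,\dots,X_i)$ be the truth value of the formula when its first $i$ variables are fixed and the rest remain quantified. Let the signal $V_n$ evaluate its quantifier-free part at $X$. For $i=n,\dots,1$, define an integrator $\mu_i$ by
$$\dot\mu_i=\big(V_i\wedge I_i\wedge[\alpha_i=0]\big)-\big(V_i\wedge I_i\wedge[\alpha_i=2]\big).$$
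Let $V_{i-1}$ be the conjunction of $\chi(2\mu_i-\frac12)$ and $V_i$ if the $i$-th quantifier is universal, and their disjunction otherwise.

We claim that $V_i=\Phi(X_1,\dots,X_i)$ at all regular times with $I_i=1$. This is clear for $i=n$. Assume it for $i$, and consider a block of times on which $\alpha_1,\dots,\alpha_{i-1}$ are fixed. Apart from irregular times, $\dot\mu_i$ equals

- $\Phi(X_1,\dots,X_{i-1},0)$ on one unit interval with $\alpha_i=0$;
- the negative of that value on one unit interval with $\alpha_i=2$;
- zero on the rest of the block.

Thus the contributions of each completed block cancel, apart from irregular times. All irregular times together cause an error of at most $2\eta\le1/4$. So whenever $\alpha_i=1$, we have $\chi(2\mu_i-\frac12)=\Phi(X_1,\dots,X_{i-1},0)$. At regular times with $I_{i-1}=1$, we also have $V_i=\Phi(X_1,\dots,X_{i-1},1)$. This proves the claim for $i-1$.

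**The outputs.** For formula $j$, let $s_{i_j}$ be the integral of its signal $V_0\wedge I_0$. Then $s_{i_j}\le\eta$ on $[0,T]$ if the formula is false, and $s_{i_j}(T)\ge1-\eta$ if it is true. Apply Lemma C.1 to the whole network with accuracy $\eta$, and set
$$o_j(m)=2G\big(\tilde s_{i_j}(m)+1-\tilde s_0(m)\big).$$
This is linear in $m$, and $o_j(m^*)=2G$. For a false formula, $o_j(\bar m(t))\le6G\eta\le1/G$. For the true one, $o_j(\bar m(T))\ge2G(1-3\eta)\ge G$. ∎

### C.2 Proof of Theorem 4.1

**Constants.** Let $b=1+\max_j\|a_j\|$, take an integer $\Gamma$ as in Lemma 3.1, and put $\varepsilon_1=\varepsilon/(2(D\Gamma)^{3/2})$. Apply Lemma B.1 to each $a_j$ with accuracy $\varepsilon_1$, obtaining $P_j,S_j,\eta_j$. Let $S=\max_jS_j$. Choose an integer $M$ such that every term of every $P_j$ satisfies
$$\frac M{4\Gamma}>(D+1)b\|c\|+2|\beta|. \tag{11}$$
None of these objects depends on the formulas.

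**The data set.** Take $f,m^*,o_j,T$ from Lemma C.2 with $G=16\Gamma$. Write the predictor and the weights as
$$(u,\rho q,\rho r,\rho g,\rho m)=\gamma\cdot(w,\rho\hat q,\rho\hat r,\rho\hat g,\rho\hat m).$$
Here $u,w\in\mathbb R^d$, $q$ and $r$ are scalars, $g\in\mathbb R^k$, and $\gamma$ is evaluated at the full weight vector. Define
$$h_j=g_j+\nu(o_j(m)-r)+\nu^2q,\qquad h_j^*=1+\nu(o_j(m^*)-1)+\nu^2\ge1 .$$
We specify each input by its pre-activation, which is a linear function of the predictor.

| Examples | Pre-activation | Label |
|---|---|---|
| anchor | $\rho Qq$ | $\rho Q$ |
| followers (two) | $\pm\rho R(r-q)$ | $0$ |
| machine (one per term of $f$) | $\rho\lambda(c^Tm-\beta q)$ | $0$ |
| program $j$ (one per term of $P_j$) | $c^Tu-\beta q-M(q-g_j)$ | $0$ |
| trigger $j$ | $\rho Kh_j$ | $\rho Kh_j^*$ |

Zero loss forces, in turn, $q=1$, $r=1$, $m=m^*$, $g_j=1$ for all $j$, and $u\in Z$. These conditions are also sufficient. So the interpolation set is $Z\times\{p\}$ with $p=\rho(1,\dots,1,m^*)$.

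**Parameters.** Let $H\ge2$ be an integer of polynomial bit length that bounds $T$, $\|m^*\|$, the dimension of $m$, the number of terms of $f$, and the norms of the coefficient vectors of these terms and of the $o_j$. Set
$$(\rho,\ \lambda,\ K^{-1},\ \nu,\ R^{-1},\ Q^{-1})=(H^{-n_1},\dots,H^{-n_6}),$$
where each integer $n_i$ is sufficiently large in terms of the constants and the preceding exponents.

Below, $\Pi$ denotes a power of $H$ and $B$ denotes a power of $H/\rho$. Their exponents depend only on the constants and may change between occurrences. Every smallness requirement that we use is met by this order of choices, with $n_1,\dots,n_6$ independent of the formulas. The data set is therefore computable in polynomial time.

We take $\|p\|\le\rho\Pi\le\min\{\varepsilon,1\}$, so Lemma 3.1 applies with our $b$. It bounds $q,r,g,m$ by $B$ at all times. In particular,
$$|h_j-g_j|+|h_j^*-1|\le\nu B\le\frac1{16\Gamma}. \tag{12}$$
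Let $\xi_j$ be the coefficient of trigger $j$ in (2). Then
$$\begin{aligned}
\frac{d\hat g_j}{dt}&=K^2\xi_j(h_j^*-h_j)-\frac M{\rho^{2}}\sum_{\text{program }j}\sigma\big(c^Tu-\beta q-M(q-g_j)\big),\\
\frac{d\hat r}{dt}&=R^2\gamma(\hat q-\hat r)+O(\nu K^2B),\\
\frac{d\hat m}{dt}&=-\lambda^2\sum_{\text{machine}}\sigma(c^Tm-\beta q)\,c+O(\nu K^2B).
\end{aligned}\tag{13}$$
Only the programs act on $w$.

**Step 1: the start.** Each trigger has a positive entry in the anchor coordinate, and $Q$ is chosen last. So Lemma B.2 gives existence of a gradient flow, together with (9). Fix any gradient flow, and put $t_0=1/R$.

By (9) and (13), $-1\le\hat r\le3$ at all times. After time $2/Q^2$, the derivative of $\hat r$ is at least $R^2/(8\Gamma)$ whenever $\hat r\le1/(4\Gamma)$. Hence
$$\frac1{2\Gamma}\le\hat q\le2,\qquad\frac1{4\Gamma}\le\hat r\le3\qquad(t\ge t_0). \tag{14}$$
During $[0,t_0]$, each of $w,\hat g,\hat m$ moves by at most
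$$K^2B/R\le\min\{\rho,\ \nu/(32\Gamma)\}.$$
Also $\hat g_j\le2$ at all times, since its derivative is negative when $\hat g_j\ge3/2$.

**Step 2: the triggers.** Let $t\ge t_0$ and suppose $\hat g_j\le1/(4\Gamma)$. By (11) and (14), all pre-activations of program $j$ are negative. Then (12) and (13) give
$$d\hat g_j/dt\ge K^2\xi_j/2\ge0. \tag{15}$$

Say that trigger $j$ *fires* when $\hat g_j$ first reaches $1/(4\Gamma)$. From $t_0$ until then, program $j$ exerts no force. Afterwards, (15) keeps $\hat g_j\ge1/(4\Gamma)$, so by (12) the trigger stays active forever. Inequality (15) also shows that $\hat g_j\ge-\nu/(32\Gamma)$ at all times.

We have
$$h_j/\gamma=\hat g_j+\nu(o_j(\hat m)-\hat r)+\nu^2\hat q,$$
and we may assume $\nu\le1/(64\Gamma)$. This yields two rules for times after $t_0$.

- **(a)** If $o_j(\hat m)\le1/(8\Gamma)$ throughout $[t_0,t]$, then trigger $j$ has not fired by time $t$. Indeed, on this interval $h_j/\gamma\le\hat g_j-3\nu/(32\Gamma)$. So the trigger is inactive at $t_0$, and $\hat g_j$ stays at its value at $t_0$.
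- **(b)** If $o_j(\hat m)\ge4$ throughout an interval of length $1$, then trigger $j$ has fired by its end. Indeed, $h_j>0$ on this interval, so (15) applies with $\xi_j=1$.

**Step 3: the correct trigger fires first.** Let $t_1$ be the first firing time, possibly infinite, and let $t_2=\min\{t_1,T/\lambda^2\}$. Up to time $t_1$ we have $\|w\|\le\rho$. Lemma A.1(1), applied with the constant solution $m^*$, gives $\|\bar m\|\le2H$.

Suppose $t\le t_2$ and $\|\hat m(t)-\bar m(\lambda^2t)\|\le1$. Then the full weight vector has norm at most $\rho\Pi$, so $\gamma-1\le\rho^2\Pi$. By (13),
$$\frac{d\hat m}{dt}=-\lambda^2\nabla f(\hat m)+e,\qquad\|e\|\le\lambda^2\Pi\big(\rho^2+|q-1|\big)+\nu K^2B .$$
By (9), the integral of this bound over $[0,t_2]$ is at most
$$\Pi\rho^2+\frac{\Pi}{\rho Q}+\frac{\nu K^2B}{\lambda^2}\le\frac1{32\Gamma H}.$$
By Lemma A.1(1), the distance $\|\hat m(t)-\bar m(\lambda^2t)\|$ never reaches $1$ on $[0,t_2]$, and is in fact at most $1/(32\Gamma H)$ there. During the next $S+1$ time units, $\hat m$ moves by at most
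$$(S+1)(\lambda^2+\nu K^2)B\le\frac1{32\Gamma H}.$$

For $j\ne j^*$, Lemma C.2 now gives
$$o_j(\hat m)\le\frac1G+\frac1{16\Gamma}=\frac1{8\Gamma}\qquad\text{on }[0,t_2+S+1].$$
By (a), none of these triggers fires in this period.

If $t_2=t_1$, then trigger $j^*$ is the one that fires at $t_1$. Otherwise $t_2=T/\lambda^2$, and $o_{j^*}(\hat m)\ge G-1\ge4$ on $[t_2,t_2+1]$. By (b), trigger $j^*$ fires by time $t_2+1$. In both cases $t_1\le t_2+1$, and program $j^*$ is the only program that acts during $[t_1,t_1+S]$.

**Step 4: steering.** On $[t_1,t_1+S]$, the weights other than $w$ have norm at most $\rho\Pi$. Hence $\|u-U(w)\|\le\rho^2\Pi$, and for a constant $C$,
$$\|\dot w+\nabla P_{j^*}(U(w))\|\le C\big(\rho^2\Pi+|q-1|+|g_{j^*}-1|\big).$$
Trigger $j^*$ is active on this interval. Lemma 3.1(1) and (12) therefore give
$$\int_{t_1}^{t_1+S}|g_{j^*}-1|\le\frac{b\sqrt S}{\rho K}+S\nu B .$$
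Together with (9) and $\|w(t_1)\|\le\rho$, this verifies the hypothesis of Lemma B.1 for the curve $w(t_1+\cdot)$.

At time $t_1+S_{j^*}$, the full predictor is thus within $\varepsilon_1+\rho\Pi\le2\varepsilon_1$ of the interpolator $(a_{j^*},p)$. By Lemma 3.1(3), it stays within $\varepsilon$ of that point forever.

**Step 5: convergence.** The function
$$t\mapsto(q-1)^2+\sum_{\text{machine}}\sigma(c^Tm-\beta q)^2$$
is integrable by Lemma 3.1(1). It is Lipschitz because the flow is bounded and has bounded speed. So it tends to zero, which gives $q\to1$ and $m\to m^*$.

Since $o_j(m^*)\ge16\Gamma$, we eventually have $o_j(\hat m)\ge4$ for every $j$. By (b), all triggers fire. From then on, all positively labelled examples are active, and Lemma 3.1(4) gives convergence to an interpolator. ∎

### C.3 Optimality of the Euclidean norm

*Proof of Theorem 4.2.* For part 1, take Example 5.1 with $\tau$ close to $D+1$ and $b$ large. Given a QBF $\Phi$, apply Theorem 4.1 with sufficiently high accuracy to the points $u^*,a$ and the formulas $\neg\Phi,\Phi$. The minimum-norm interpolator of the resulting data set is $(u^*,p)$, so the two cases of the statement decide $\Phi$.

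For part 2, we may assume $\varepsilon\le1$ is rational. Let $J=\lceil4/\varepsilon^2\rceil$ and $k=2^J$. Given $J$ QBFs, form for each pattern in $\{0,1\}^J$ the QBF asserting that this is their pattern of truth values. Exactly one of these $k$ formulas is true. Apply Theorem 4.1 to Example 5.2, with parameters for which (10) holds. By (10), one call to the map yields a list of at most $J$ patterns that contains the true one.

We finish with the pruning argument for self-reducible sets (see Amir et al., 2003). Bondy's theorem (1972) states that, among at most $J$ distinct binary strings of length $J$, some coordinate can be deleted so that the strings remain distinct. Hence one call expresses the truth value of one of our $J$ formulas as a known function of the other $J-1$.

To decide a QBF, maintain at most $J-1$ formulas and a truth table that expresses the answer in terms of them. In each round, replace every formula by the two restrictions of its outermost variable. Then use at most $J-1$ calls to reduce the number of formulas to $J-1$ again, updating the table each time. The table has constant size, and each round removes one quantifier from every formula. When no quantifiers remain, evaluate the formulas directly. This decides QBF in polynomial time with access to the map. ∎

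*Proof of Corollary 4.3.* Interpolation can be checked in polynomial time. A minimizer of an efficient regularizer can therefore be found in polynomial time with an NP oracle, by binary search on its value followed by a search on its bits. For small enough $\varepsilon$, the first guarantee would solve the problem in Theorem 4.2(1), and the second would give a map as in Theorem 4.2(2). Either implies $\mathrm{PSPACE}\subseteq\mathrm P^{\mathrm{NP}}$. ∎
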